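# Discrete gradients of arbitrary order across shocks in optimal control of convex scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control through the initial data of a one-dimensional scalar conservation law with a smooth, strictly convex flux and a smooth terminal cost on a bounded interval. For every $m\ge2$ we construct an explicit conservative scheme, with time step proportional to the mesh size $h$, and a smooth quadrature of the cost. The stencil has slightly more than $h^{-1/2}$ cells, but the work per cell and step is bounded. The exact discrete adjoint is stable in the maximum norm and in total variation. For every control of bounded variation, its initial value converges to that of the reversible solution.

Under a nondegeneracy condition that allows shocks, the discrete objective, gradient and Hessian converge with order $m$ along finite-dimensional families of controls. So do nondegenerate local minimizers in such families, and the adjoint inside the shock funnels. The condition holds for every smooth control and almost every final time. In contrast, MUSCL schemes whose TVD limiter exceeds minmod have discrete gradients of size $e^{c/h}$ at controls arbitrarily close to a constant.

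*Mathematics Subject Classification.* 49M25, 65M12, 35L65.

*Key words and phrases.* Optimal control of PDEs, discrete adjoint, shocks, high-order schemes, slope limiters.

## 1 Introduction

This paper concerns the control problem

$$\min_{u\in U_{\rm ad}}J(u),\qquad J(u):=\int_{\mathbb R}G(x,y(x,T))\,dx,\tag{P}$$

in which $y$ is the entropy solution of

$$y_t+f(y)_x=0\quad\text{in }\mathbb R\times\mathbb R_+,\qquad y(\cdot,0)=u.\tag{1}$$

Throughout, $f$ and $G$ are $C^\infty$, $f''>0$, and $G(x,\cdot)$ vanishes for $x$ outside a bounded set.

In the discretize-then-optimize approach, $J$ is replaced by a discrete objective $J_h$, whose exact gradient is computed by a discrete adjoint. Hajian, Hintermüller and Ulbrich [HHU17] showed that total variation diminishing Runge–Kutta (TVD-RK) methods have a stable adjoint whenever the underlying Euler step has one. They verified this hypothesis for two first-order fluxes, for which the spatial error hides the order of the RK method. Their convergence result needs Lipschitz end data. On a test case with a shock at the final time, their discrete adjoint tends to a wrong value.

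This leaves the question of whether a high-order discretization can have a gradient that is stable, correct and of high order when the state contains shocks. We show that it can, for every order $m$, and that the usual slope limiters fail at the first of these requirements.

- **Theorem 3.3.** The scheme of Section 3 is total variation bounded. Its exact adjoint is stable in the maximum norm and in total variation, with constants tending to one.
- **Theorem 4.3.** For every control of bounded variation, the discrete gradient converges in $L^1_{\rm loc}$ to the initial value of the reversible solution, with the correct value in every shock funnel.
- **Theorem 4.4 and Corollary 4.7.** At a regular control (Definition 2.1), $J_h-J=O(h^m)$ in $C^2$ along finite-dimensional families of controls. The adjoint in the interior of the funnels and nondegenerate local minimizers also converge with order $m$. Shocks may form and merge before time $T$. Shocks that form or merge exactly at time $T$ are excluded, as are centered rarefactions that reach the observation interval.
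- **Theorem 3.5.** MUSCL schemes with the van Leer, van Albada, MC, Koren or superbee limiter have exponentially large discrete gradients arbitrarily close to constant controls. A TVD state therefore does not ensure a stable adjoint.

The scheme adds to a monotone flux a high-order correction, evaluated on a filtered state. The correction is a small perturbation in the norms that govern the adjoint. The time stepping neither detects nor tracks shocks, and the quadrature of the cost ignores the numerical shock layer. The main step of the analysis shows that $J_h$ agrees, up to any power of $h$, with a quadrature of a piecewise smooth function. Stability then lets us differentiate this estimate.

The adjoint calculus for (P) is due to Ulbrich [Ulb02, Ulb03] and uses the reversible solutions of Bouchut and James [BJ98]. Giles [Gil03] found that discrete adjoints may have a wrong limit. Giles and Ulbrich [GU10] proved convergence for a Lax–Friedrichs scheme with viscosity $h^\alpha$, $2/3<\alpha<1$, which has order below one. Schäfer Aguilar, Schmitt, Ulbrich and Moos [SSUM19] obtained convergence for monotone schemes with viscosity $O(h)$ by modifying the end data of the adjoint.

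For higher order, Frenzel and Lang [FL21] proved third-order consistency of an adjoint WENO scheme on smooth solutions. Limited and hybrid schemes are tested numerically in [FLSS22]. Schäfer [Sch26] reviews the difficulties of differentiating limiters and computes sensitivities of a regularized equation. We know of no earlier proof that discrete gradients converge with order higher than one in the presence of shocks.

Several ingredients have precedents. Removing viscosity only at wavelengths above $\sqrt h$ while keeping $L^1$ stability is the idea of Tadmor's spectral viscosity method [Tad93]. The quadrature is a smooth version of Harten's subcell resolution [Har89]. We use Strang's approximate solutions [Str64] and, as in Soga [Sog15], a probabilistic reading of the Lax–Friedrichs scheme. Local error estimates for the state away from shocks appear in [ES98, TT99].

## 2 The optimal control problem

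Fix $M>0$ and let $U_{\rm ad}$ consist of the functions of finite total variation with $\|u\|_\infty\le M$. Fix a compact interval $I$ whose interior contains the $x$-support of $G$.

### 2.1 Characteristics and adjoint calculus

Let $U$ be a primitive of $u$ and let $L(a):=\max_{|y|\le M+1}(ay-f(y))$. Then $L'$ is the inverse of $f'$, cut off at $\pm(M+1)$. Thus $L''$ lies between two positive constants on $f'([-M-1,M+1])$ and vanishes elsewhere. The function

$$v(x,t):=\min_z\Big\{U(z)+tL\Big(\frac{x-z}{t}\Big)\Big\}\tag{2}$$

is the viscosity solution of

$$v_t+f(v_x)=0\tag{3}$$

with initial value $U$, and $y=v_x$.

We use the following classical facts [Lax57; Eva10, Sections 3.3–3.4]. Minimizers in (2) satisfy $(x-z)/t\in f'([-M,M])$ and are nondecreasing in $x$. At an interior point of the segment joining a minimizer $(z,0)$ to $(x,t)$, the only minimizer is $z$.

Let $z(x)$ denote a minimizer at time $T$. The extreme minimizers are $z(x\pm)$, and $y(x\pm,T)=L'((x-z(x\pm))/T)$. If $z(a-)<z(a+)$, we call $a$ a *shock* and $(z(a-),z(a+))$ its *funnel*.

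The end data of the adjoint equation $p_t+f'(y)p_x=0$ are

$$\bar p(x):=\int_0^1G_y\big(x,\tau y(x-,T)+(1-\tau)y(x+,T)\big)\,d\tau .\tag{4}$$

At a shock, this is the jump of $G$ divided by the jump of $y$. The reversible solution has the initial value $p(z,0)=\bar p(x)$ for $z\in[z(x-),z(x+)]$. This defines $p(\cdot,0)$ almost everywhere for every $u\in U_{\rm ad}$. Under the hypotheses of [Ulb02, Ulb03] it is the gradient of $J$.

For a bounded, compactly supported $\varphi$, put $\Phi(x):=\int_{-\infty}^x\varphi$ and $W:=\Phi\circ z$. A change of variables gives

$$\int p(z,0)\varphi(z)\,dz=\int\bar p\,dW.\tag{5}$$

### 2.2 Regular controls

**Definition 2.1.** Let $Z$ be the compact set of all minimizers in (2) for $x\in I$ and $t=T$. A control $u\in U_{\rm ad}$ with $\|u\|_\infty<M$ is *regular* if

1. every $x\in I$ has at most two minimizers at time $T$;
2. $u$ is $C^\infty$ on a neighborhood $\mathcal N$ of $Z$, and $1+T(f'(u))'>0$ on $Z$.

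Jumps of $u$ inside the funnels are allowed. The next two statements are proved in Appendix A. The first is in the spirit of Schaeffer's regularity theorem [Sch73].

**Proposition 2.2.** *Every $u\in C^\infty\cap U_{\rm ad}$ with $\|u\|_\infty<M$ is regular for almost every $T>0$.*

Given a regular $u$, we consider families

$$u_\theta=u+\sum_{i=1}^d\theta_i\varphi_i,\qquad U_\theta=U+\sum_{i=1}^d\theta_i\Phi_i,\tag{6}$$

where each $\varphi_i$ has compact support and bounded variation, and is $C^\infty$ on $\mathcal N$.

**Lemma 2.3.** *After slightly shrinking $I$, there are $\theta_0,\varepsilon_0>0$ with the following properties. For $|\theta|\le\theta_0$, the shocks divide $I$ into finitely many intervals $[a_-,a_+]$. The endpoints are smooth in $\theta$, and the jumps are bounded away from zero. For each interval there is a smooth solution $\psi(x,t,\theta)$ of (3) on $\mathbb R\times[0,T']$, $T'>T$, with $|\psi_x|\le M$ and all derivatives of $\psi_x$ bounded, such that $v=\psi$ on*

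$$\Omega:=\{0\le t\le T,\ \beta_-\le0,\ \beta_+\le0\}.\tag{7}$$

*Here $\beta_\pm:=\pm(X-a_\pm)-\varepsilon_0(T-t)$ and $X:=x+(T-t)f'(\psi_x)$.*

The function $X$ is constant along the characteristics of $\psi$. Hence $(\partial_t+f'(\psi_x)\partial_x)\beta_\pm=\varepsilon_0$, so characteristics leave $\Omega$ transversally.

## 3 Numerical methods

### 3.1 Discretization of the state equation

Let $x_j=jh$, $t_n=nk$, $T=n_Tk$ and $k=\lambda h$, where $\lambda$ is fixed and

$$\lambda\max_{|y|\le M+1}|f'(y)|\le\tfrac12 .$$

The value $y_j^n$ approximates the average over $(x_{j-1},x_j)$, and $y^0$ consists of the averages of $u$. We write $(\Delta w)_j=w_j-w_{j-1}$.

We use two numerical fluxes. The first is the modified Lax–Friedrichs flux

$$\hat f_j(y)=\tfrac12\big(f(y_j)+f(y_{j+1})\big)-\tfrac1{4\lambda}(y_{j+1}-y_j).\tag{8}$$

The second, $\hat g$, is any consistent $C^\infty$ flux with a fixed finite stencil that is independent of $h$ and has order $m\ge2$. This means that every smooth solution of (3) satisfies

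$$k^{-1}\big(\psi(\cdot,t+k)-\psi(\cdot,t)\big)+\hat g\big(\Delta\psi(\cdot,t)/h\big)=O(h^m).\tag{9}$$

For example, one may combine an unlimited linear reconstruction of order $m$ with an explicit RK method of order $m$ and eliminate the stages. No stability is required of $\hat g$.

Let $B$ be the centered average over $2\ell+1$ cells, and let $K:={\rm Id}-({\rm Id}-B^2)^m$. The scheme is

$$y^{n+1}=y^n-\lambda\Delta F(y^n),\qquad F:=\hat f+R,\qquad R(y):=(\hat g-\hat f)(Ky).\tag{10}$$

With running sums, the work per cell and step does not depend on $\ell$.

Let $\delta:=\ell h$ be the filter width, and let $H\in h\mathbb N$ be a second mesh size, used only for the objective. As $h\to0$ we require

$$\kappa:=h/\delta^2\to0,\qquad \delta|\log h|/H\to0,\qquad H^{2m+1}=O(h^m).\tag{11}$$

One may take $\delta\approx\sqrt h\,|\log h|$ and $H\approx\sqrt h\,|\log h|^3$. Note that $\ell^{-2}=\kappa h$. All statements below are for sufficiently small $h$.

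We can write $y^n=\Delta v^n/h$, where $v^0_j=U(x_j)$ and

$$v^{n+1}=\mathcal S(v^n):=\mathcal M(v^n)-kR(\Delta v^n/h),\qquad \mathcal M(v):=v-k\hat f(\Delta v/h).$$

The components of $\mathcal M$ are concave. Row $j$ of $\mathcal M'(v)$ has the entries

$$\tfrac14+\tfrac\lambda2f'(y_j),\qquad \tfrac12+\tfrac\lambda2\big(f'(y_{j+1})-f'(y_j)\big),\qquad \tfrac14-\tfrac\lambda2f'(y_{j+1}).$$

They sum to one and are nonnegative when the slopes are bounded by $M+1$. On such grid functions, $\mathcal M$ is monotone and nonexpansive in $\ell^\infty$.

### 3.2 Discrete objective and adjoint calculus

Let $\xi_i=iH$ and let $V_i$ be the value of $v^{n_T}$ at $\xi_i$. Put

$$Y_i=(V_{i+1}-V_i)/H,\qquad D_i=Y_{i-1}-Y_i,\qquad r=2m+2 .$$

Thus $Y_i$ is a coarse cell average of the final state. Let $P_i$ be the polynomial of degree at most $r$ that interpolates $V$ at $\xi_i,\dots,\xi_{i+r}$, and set

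$$Q_i:=\int_{\xi_i}^{\xi_{i+1}}G(x,P_i'(x))\,dx .$$

Near a jump at $\xi_i$ we use the two polynomials $P^-=P_{i-r-1}$ and $P^+=P_{i+1}$, which avoid that node. Let

$$\sigma_i=Y_{i-2}-Y_{i+1}=D_{i-1}+D_i+D_{i+1}.$$

Starting from $\xi_i$, apply the map $s\mapsto s-(P^--P^+)(s)/\sigma_i$ exactly $r$ times and call the result $s_i$. Define

$$\hat Q_i:=\int_{\xi_{i-r}}^{s_i}G(x,(P^-)')\,dx+\int_{s_i}^{\xi_{i+1}}G(x,(P^+)')\,dx+G_y(\xi_i,Y_{i+1})\,(P^+-P^-)(s_i).\tag{12}$$

This quantity does not depend on $V_i$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes outside $(-\frac14,2)$, equals one on $[-\frac18,\frac12]$, and satisfies $\omega(t)+\omega(1/t)=1$ for $t>0$. Put $\chi_i=0$ if $D_i\le0$, and otherwise

$$\chi_i:=\omega(\sqrt H/D_i)\prod_{0<|l|\le r}\omega(D_{i+l}/D_i).$$

On the support of $\chi_i$ we have

$$D_i\ge\tfrac12\sqrt H,\qquad |D_{i+l}|\le2D_i\quad(|l|\le r),\qquad\sigma_i\ge\tfrac12D_i,\tag{13}$$

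so $\hat Q_i$ is well defined there. The discrete objective is

$$J_h(u):=\mathcal Q(V):=\sum_iQ_i+\sum_i\chi_i\Gamma_i,\qquad\Gamma_i:=\hat Q_i-\sum_{l=i-r}^iQ_l.\tag{14}$$

It depends on $V$ only through $Y$. Let $\pi_i:=H^{-1}\partial\mathcal Q/\partial Y_i$. The discrete adjoint is

$$p^{n_T}=\pi_i\ \text{ on }(\xi_i,\xi_{i+1}),\qquad p^n=\big({\rm Id}-\lambda\Delta F'(y^n)\big)^{\!\top}p^{n+1}.\tag{15}$$

We identify $p^n$ with a piecewise constant function. With $W^h:=\mathcal S'(v^{n_T-1})\cdots\mathcal S'(v^0)\Phi$, the chain rule gives

$$J_h'(u)\varphi=\int p^0\varphi\,dx=\sum_i\pi_i\big(W^h(\xi_{i+1})-W^h(\xi_i)\big).\tag{16}$$

**Lemma 3.1.** *Suppose $|Y_i|\le M+1$ for all $i$.*

*(a) $\mathcal Q$ is a $C^\infty$ function of finitely many $Y_i$. Its derivatives of any given order are bounded by a power of $1/h$. Moreover,*

$$|\chi_i\Gamma_i|+|\nabla_Y(\chi_i\Gamma_i)|\le CH(H+|D_i|),\tag{17}$$

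$$|\pi_i-G_y(\xi_i,Y_i)|\le C\Big(H+\sum_{|l|\le r+1}|D_{i+l}|\Big).\tag{18}$$

*(b) Let $a\in[\xi_i,\xi_{i+1})$ and $\sigma\ge c>0$. Suppose that, as $h\to0$,*

$$D_l=\sigma\big(1-|\xi_l-a|/H\big)_++o(1)\qquad\text{for }|l-i|\le4r.\tag{19}$$

*Then $\chi_{i-1}=\chi_{i+2}=0$, $\chi_i+\chi_{i+1}=1$, and*

$$\sum_{l=i-r}^{i+1}Q_l+\chi_i\Gamma_i+\chi_{i+1}\Gamma_{i+1}=\chi_i\Sigma_i+\chi_{i+1}\Sigma_{i+1},\tag{20}$$

*where $\Sigma_i=\hat Q_i+Q_{i+1}$ and $\Sigma_{i+1}=Q_{i-r}+\hat Q_{i+1}$. If $|\xi_l-a|\le H/4$, then $\chi_l=1$, and (20) does not depend on $V_l$ as long as (19) holds.*

*Proof.* (a) The polynomial $P^--P^+$ vanishes when $V$ is affine. In the variable $(x-\xi_i)/H$, the coefficients of $(P^--P^+)/(H\sigma_i)$ are therefore fixed linear combinations of the ratios $D_{i+l}/\sigma_i$. By (13), the functions $\chi_i$ and $(s_i-\xi_i)/H$ are bounded on the support of $\chi_i$, and their derivatives of order $n$ are $O(D_i^{-n})$. This proves smoothness and the polynomial bounds.

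Freeze the current value $\bar Y$ of $Y_i$ and split $G=G_0+G_1$, where

$$G_0(x,y)=G(x,\bar Y)+G_y(\xi_i,\bar Y)(y-\bar Y).$$

The functional $\mathcal Q$ is linear in $G$. For $G_0$, the last term of (12) makes every $\Gamma_l$ vanish identically, and $\partial_{Y_i}\sum_lQ_l=HG_y(\xi_i,\bar Y)$. For $|x-\xi_i|\le CH$ we have

$$|\partial_yG_1|\le C(H+|y-\bar Y|),\qquad|G_1|\le C(H+|y-\bar Y|)\,|y-\bar Y|.$$

All slopes occurring in $\chi_i\Gamma_i$ are within $CD_i$ of $\bar Y$. On the support of $\chi_i$ it follows that

$$|\Gamma_i|\le CH(H+D_i)D_i,\qquad|\nabla_Y\Gamma_i|\le CH(H+D_i).$$

This gives (17). The slopes in those $Q_l$ that involve $Y_i$ are within $C\sum_{|n|\le r}|D_{i+n}|$ of $\bar Y$, and (18) follows.

(b) Suppose $D_i\ge D_{i+1}$; the other case is symmetric. Then $D_i\ge\sigma/2-o(1)$, while $D_l=o(1)$ for $l\ne i,i+1$ in the range of (19). So $\chi_{i-1}=\chi_{i+2}=0$ and $\chi_i=\omega(D_{i+1}/D_i)$.

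If $D_{i+1}\le D_i/2$, then $\chi_i=1$ and $\chi_{i+1}=0$. This includes the case $|\xi_i-a|\le H/4$, in which the ratio is at most $\frac13+o(1)$. Otherwise $\chi_{i+1}=\omega(D_i/D_{i+1})=1-\chi_i$. Identity (20) follows from (14), and $\Sigma_l$ does not involve $V_l$. □

### 3.3 Stability of the discrete adjoint

**Lemma 3.2.** *If $\|y\|_\infty\le M+1$, then $\|R(y)\|_\infty\le C\ell^{-1}$ and*

$$\|\Delta R(y)\|_\infty+\|\Delta R'(y)\|_{\ell^1\to\ell^1}+\|R'(y)\Delta\|_{\ell^\infty\to\ell^\infty}\le C\ell^{-2}.$$

*Proof.* The kernel of $\Delta B$ has $\ell^1$ norm $2/(2\ell+1)$, and $K$ is $B^2$ times a polynomial in $B$. Hence the kernel of $\Delta^nK$ has $\ell^1$ norm at most $C\ell^{-n}$ for $n=0,1,2$.

Since $\hat g-\hat f$ vanishes on constants, there are finitely many smooth functions $c_i$ with finite stencils such that

$$(\hat g-\hat f)_j(w)=\sum_ic_i(w_{j+\cdot})\,(\Delta w)_{j+i}.\tag{21}$$

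Taking $w=Ky$ gives the bounds on $R$ and $\Delta R$. Up to shifts, $R'(y)$ is a finite sum of operators $b\,\Delta K$ and $\tilde b\,K$, whose multipliers satisfy

$$|b|\le C,\qquad|\Delta b|+|\tilde b|\le C\ell^{-1},\qquad|\Delta\tilde b|\le C\ell^{-2}.$$

The remaining bounds follow from the product rule for $\Delta$. □

**Theorem 3.3.** *There is a constant $C$ such that, for all $u\in U_{\rm ad}$ and $n\le n_T$,*

$$\|y^n\|_\infty\le\|u\|_\infty+C\kappa,\qquad|y^n|_{\rm TV}\le e^{C\kappa}\,{\rm TV}(u).$$

*For $n<n_T$ and arbitrary end data,*

$$\|p^n\|_\infty\le(1+C\ell^{-2})\|p^{n+1}\|_\infty,\qquad|p^n|_{\rm TV}\le(1+C\ell^{-2})|p^{n+1}|_{\rm TV}.$$

*Over $[0,T]$, the adjoint thus grows by at most a factor $e^{C\kappa}$, which tends to one.*

*Proof.* The Lax–Friedrichs step obeys the maximum principle, and its Jacobian is nonnegative with column sums one. By Lemma 3.2, each step of (10) increases the maximum norm by at most $C\ell^{-2}$. Since $n_T\ell^{-2}=T\kappa/\lambda\to0$, induction gives the first bound and keeps $\|y^n\|_\infty\le M+1$.

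Lemma 3.2 also gives

$$\|{\rm Id}-\lambda\Delta F'(y)\|_{\ell^1\to\ell^1}\le1+C\ell^{-2},\qquad\|\mathcal S'-\mathcal M'\|_{\ell^\infty\to\ell^\infty}\le C\ell^{-2}.\tag{22}$$

The first inequality, used on the segment between $y^n$ and its shift, bounds the variation of the state. Its transpose bounds $\|p^n\|_\infty$. Finally, $({\rm Id}-\lambda\Delta F')\Delta=\Delta\mathcal S'$ implies $\Delta^{\!\top}p^n=\mathcal S'(v^n)^{\!\top}\Delta^{\!\top}p^{n+1}$. The second inequality therefore bounds $|p^n|_{\rm TV}$. □

**Remark 3.4 (width of the stencil).** Godunov's argument [God59] shows that the one-step factor $1+C\ell^{-2}$ is optimal. Let $w_j\mapsto\sum_{|i|\le\ell}\alpha_iw_{j+i}$ be a second-order linearization at a constant state, with Courant number $\nu\in(0,1)$. Exactness on quadratics gives $\sum_i\alpha_i\,i(i+1)=-\nu(1-\nu)$. Since $i(i+1)\ge0$ and $\sum_i\alpha_i=1$,

$$\sum_i|\alpha_i|\ge1+\frac{2\nu(1-\nu)}{\ell(\ell+1)}.$$

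A one-step bound $1+Ck$ in the maximum norm thus requires $\ell\ge ch^{-1/2}$.

### 3.4 Instability for slope limiters

In this subsection only, we consider the MUSCL flux

$$\hat f\big(y_j+\tfrac12d_j,\ y_{j+1}-\tfrac12d_{j+1}\big),\qquad d_j=\Lambda\Big(\frac{(\Delta y)_{j+1}}{(\Delta y)_j}\Big)(\Delta y)_j,$$

and the usual objective $h\sum_jG(x_j,y_j^{n_T})$. Time is discretized by the forward Euler method or by the optimal two- or three-stage TVD-RK method [SO88].

Fix a constant state $\bar y$. The consistent two-point flux $\hat f$ is assumed to be $C^1$, with

$$\gamma_+:=\lambda\partial_1\hat f(\bar y,\bar y)\ge0,\qquad\gamma_-:=-\lambda\partial_2\hat f(\bar y,\bar y)\ge0,\qquad0<\gamma_++\gamma_-\le\tfrac12.$$

For $|\bar y|\le M$ this covers (8), and also the Engquist–Osher flux if $f'(\bar y)\ne0$.

**Theorem 3.5.** *Let $\Lambda$ be continuous and piecewise $C^1$ on $(0,\infty)$, with $0\le\Lambda(\varrho)\le\min(2,2\varrho)$. Suppose that $\Lambda(\varrho)>\min(1,\varrho)$ for some $\varrho>0$, and that $G_y(\cdot,\bar y)\not\equiv0$. Then there is $c>0$ with the following property. For every small $h$ there is $\varphi_h\in C_c^\infty$, supported in a fixed interval, such that for all sufficiently small $\varepsilon>0$ the discrete objective is differentiable at $\bar y+\varepsilon\varphi_h$ and its gradient satisfies*

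$$\|p^0\|_{L^1}\ge e^{c/h}.$$

The proof is in Appendix B. The theorem covers every piecewise $C^1$ limiter in Sweby's second-order TVD region [Swe84] except minmod, about which we make no claim. It is classical that limiters can steepen profiles [Swe84, DKL16]. Here the linearization has negative viscosity for all time steps along an actual discrete solution.

## 4 Convergence across shocks

We return to the scheme (10) and the objective (14).

### 4.1 Convergence of the discrete adjoint

**Lemma 4.1.** *Uniformly in $u\in U_{\rm ad}$, $j$ and $n\le n_T$, we have $|v_j^n-v(x_j,t_n)|\le C\sqrt h$.*

*Proof.* Since $\mathcal M$ is nonexpansive, Lemma 3.2 gives $\|v^n-\mathcal M^nv^0\|_\infty\le CT/\ell\le C\sqrt h$. By Crandall and Lions [CL84, Theorem 1], a consistent scheme in differenced form with locally Lipschitz flux, monotone for slopes up to $M+1$, has error $O(\sqrt h)$ for bounded $M$-Lipschitz data. This applies to $\mathcal M$. Finite propagation speed lets us subtract a constant from $U$ and truncate it, so the constant is uniform. □

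The next lemma uses concavity in place of a discrete one-sided Lipschitz condition.

**Lemma 4.2.** *Let $x=x(h)$ be grid points tending to $a$. If $a$ is not a shock, then $W^h(x)\to W(a)$. If $\pm(x-a)\ge H/4$, then $W^h(x)\to W(a\pm)$.*

*Proof.* Let $\mu$ be the row of $\mathcal M'(v^{n_T-1})\cdots\mathcal M'(v^0)$ that belongs to $x$. It is a probability measure on the grid. By (22),

$$\Big|W^h(x)-\int\Phi\,d\mu\Big|\le C\kappa\|\Phi\|_\infty.$$

Put $\psi(z,t)=-\tau L((x-z)/\tau)$, where $\tau=T+\sqrt h-t$. This is a $C^{1,1}$ solution of (3) with bounded first derivatives and second derivatives $O(h^{-1/2})$. Its grid values therefore satisfy $\psi^{n+1}=\mathcal M(\psi^n)+O(k\sqrt h)$. The same relation holds for $v^n$, by Lemma 3.2. Concavity of $\mathcal M$ yields

$$\psi^{n+1}-v^{n+1}\le\mathcal M'(v^n)(\psi^n-v^n)+Ck\sqrt h .$$

We iterate, evaluate at $x$ and use Lemma 4.1. The result is

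$$\int e_x\,d\mu\le C\sqrt h,\qquad e_x(z):=U(z)+TL\Big(\frac{x-z}T\Big)-v(x,T)\ge0.\tag{23}$$

Let $\eta=H/8$, let $z^\pm$ be minimizers for $x\pm\eta$, and fix $\rho>0$. For $z\ge z^++\rho$,

$$\begin{aligned}e_x(z)&\ge e_x(z)-e_{x+\eta}(z)+e_{x+\eta}(z^+)-e_x(z^+)\\&=\frac1T\int_x^{x+\eta}\!\!\int_{z^+}^zL''\Big(\frac{x'-z'}T\Big)\,dz'\,dx'\ \ge\ c_\rho H.\end{aligned}$$

The same bound holds for $z\le z^--\rho$. By (23), the mass of $\mu$ outside $[z^--\rho,z^++\rho]$ is at most $C_\rho\sqrt h/H\to0$. Both $z^-$ and $z^+$ tend to $z(a)$ in the first case of the lemma, and to the relevant one-sided limit in the second. Since $\Phi$ is bounded and continuous, the claim follows. □

**Theorem 4.3.** *For every $u\in U_{\rm ad}$, we have $J_h(u)\to J(u)$ and $p^0\to p(\cdot,0)$ in $L^q_{\rm loc}(\mathbb R)$ for $1\le q<\infty$.*

*Proof.* By Lemma 4.1, each $Y_i$ differs from the exact coarse average of $y(\cdot,T)$ by $O(\sqrt h/H)=o(1)$. By Theorem 3.3, $\sum_i|D_i|\le C$. With (17) we obtain

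$$J_h(u)=H\sum_iG(\xi_i,Y_i)+O(H)\to J(u).$$

By (18), $p^{n_T}$ is bounded in the maximum norm and in total variation. By Theorem 3.3, so is $p^0$. In view of Helly's theorem, it suffices to show that (16) converges to (5) for $\varphi\in C_c^\infty$. The variation of $W^h$ is at most $C\|\varphi\|_{L^1}$, by (22).

Given $\varepsilon>0$, partition $I$ by finitely many points so that on each open subinterval both the length and the oscillation of $y(\cdot,T)$ are at most $\varepsilon$. Around each partition point form a block, consisting of its coarse cell and $2r$ cells on either side.

Between the blocks of consecutive points $a<b$, (18) shows that $\pi_i$ equals a constant up to $O(\varepsilon)+o(1)$. On $(a,b)$, $\bar p$ equals the same constant up to $O(\varepsilon)$. By Lemma 4.2, the increments of $W^h$ between the two blocks add up to $W(b-)-W(a+)+o(1)$. So the parts of (16) outside the blocks reproduce the integrals (5) over the open subintervals, with total error $O(\varepsilon)+o(1)$.

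If $a$ is not a shock, its block contributes $o(1)$, again by Lemma 4.2. It remains to show that the block of a shock $a\in[\xi_i,\xi_{i+1})$ contributes

$$\bar p(a)\big(W(a+)-W(a-)\big)+o(1).\tag{24}$$

Write $y_\pm=y(a\pm,T)$. Condition (19) holds with $\sigma=y_--y_+$. By (17), the corrections other than $\chi_i\Gamma_i$ and $\chi_{i+1}\Gamma_{i+1}$ contribute $o(1)$. Rescale by $x=a+H\hat x$ and $V=v(a,T)+H\hat V$, and divide the remaining terms of $\mathcal Q$ near $a$ by $H$. Pass to a subsequence along which the rescaled nodes and the nodal values of $W^h$ converge.

The rescaled terms converge locally in $C^1$ to the same formulas on a unit grid, with integrand $G(a,\cdot)$ and without the threshold factor in $\chi$. The data $\hat V$ tend to the nodal values of $\min(y_-\hat x,y_+\hat x)$. The direction $W^h$ tends to $W(a-)$ on the left and to $W(a+)$ on the right. The only possible exception is a node within $H/4$ of $a$, whose value is irrelevant by Lemma 3.1(b).

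The block sum therefore tends to the derivative at $t=0$ of the limiting quadrature applied to

$$\min\big(y_-\hat x+tW(a-),\ y_+\hat x+tW(a+)\big).$$

The quadrature is exact for these functions, because the polynomials reproduce both branches and the first iterate finds the kink. The kink lies at $t\,(W(a+)-W(a-))/(y_--y_+)$. The derivative is thus the value in (24), for every subsequence. Letting $\varepsilon\to0$ completes the proof. □

### 4.2 Order of convergence

**Theorem 4.4.** *Let $u$ be regular and let $u_\theta$ be a family of the form (6). There are $\theta_0,C>0$ such that*

$$\big|\partial_\theta^\alpha\big(J_h(u_\theta)-J(u_\theta)\big)\big|\le Ch^m\qquad\text{for }|\alpha|\le2,\ |\theta|\le\theta_0.\tag{25}$$

*Moreover, let $a\in I$ be a shock. On every compact subset of its funnel, the discrete adjoint at $u$ satisfies*

$$|p^0-\bar p(a)|\le Ch^m.\tag{26}$$

We prepare the proof with two lemmas. Fix one of the intervals $[a_-,a_+]$ of Lemma 2.3, with its solution $\psi$. We write $O_\infty(h^n)$ for a function that is uniformly $O(h^n)$ together with each of its derivatives in $(x,t,\theta)$. Difference operators act on functions of a continuous variable $x$. Define

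$${\rm res}[\psi]:=k^{-1}\big(\psi(\cdot,t+k)-\psi(\cdot,t)\big)+F\big(\Delta\psi(\cdot,t)/h\big).$$

**Lemma 4.5.** *For every $N$ there is $\tilde\psi=\psi+O_\infty(h^m)$ with $\tilde\psi=\psi$ at $t=0$ and ${\rm res}[\tilde\psi]=O_\infty(h^{N+1})$ on $\mathbb R\times[0,T]$.*

*Proof.* The left side of (9) is a smooth function of $(x,t,\theta,h)$ up to $h=0$, with bounded derivatives. By Taylor's formula it is $O_\infty(h^m)$. For $y=\Delta\psi/h$ we have $Ky-y=O_\infty(\delta^{2m})$. Hence (21) and (11) give

$$F(y)-\hat g(y)=(\hat g-\hat f)(Ky)-(\hat g-\hat f)(y)=O_\infty(h\delta^{2m})=O_\infty(h^m).$$

Thus ${\rm res}[\psi]=O_\infty(h^m)$.

Suppose that $\psi_1=\psi+O_\infty(h^m)$ has residual $O_\infty(h^n)$, where $n\ge m$. Solve

$$\zeta_t+f'(\psi_x)\zeta_x=-{\rm res}[\psi_1],\qquad\zeta(\cdot,0)=0.$$

Then $\zeta=O_\infty(h^n)$. Adding $\zeta$ to $\psi_1$ changes the time difference and the term $\hat f$ together by $\zeta_t+f'(\psi_x)\zeta_x+O_\infty(h^{n+1})$. By (21), it changes the term $R$ by $O_\infty(h^{n+1})$. So ${\rm res}[\psi_1+\zeta]=O_\infty(h^{n+1})$. Finitely many repetitions prove the lemma. Each shortens the time interval by $k$, which is harmless because $T'>T$. □

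**Lemma 4.6.** *For $|\theta|\le\theta_0$ and $x_j\in[a_-+H/4,\,a_+-H/4]$, we have $|v_j^{n_T}-\tilde\psi(x_j,T)|\le Ch^N$.*

*Proof.* With $\beta_\pm$ from (7), put

$$\Pi:=A\sqrt h\,\big(e^{\beta_-/\delta}+e^{\beta_+/\delta}\big),\qquad E:=\Pi+(1+t)h^N.$$

Then $\Pi_t+f'(\psi_x)\Pi_x=\varepsilon_0\Pi/\delta$. The first and second derivatives of $\Pi$ in $(x,t)$ are $O(\Pi/\delta)$ and $O(\Pi/\delta^2)$. Over distances $O(\delta)$, $\Pi$ changes by a bounded factor. In $\Omega$ we have $\Pi/\delta\le2A\sqrt\kappa\to0$.

We show by induction on $n$ that $|v^n-\tilde\psi^n|\le E^n$ at the grid points of $\Omega$. For $n=0$ the difference vanishes. Let $(x_j,t_{n+1})\in\Omega$. Its stencil at time $t_n$ has width $O(\delta)$.

Suppose first that the stencil leaves $\Omega$. Then $\max(\beta_-,\beta_+)\ge-C\delta$ at $(x_j,t_{n+1})$, so $\Pi\ge Ae^{-C}\sqrt h$ there. Since $v=\psi$ in $\Omega$, Lemma 4.1 gives the claim once $A$ is fixed large enough.

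Suppose now that the stencil lies in $\Omega$. We use monotonicity for $\mathcal M$ and the bound on $R'\Delta$ for the correction. This gives

$$v_j^{n+1}-\tilde\psi_j^{n+1}\le\mathcal M(\tilde\psi^n+E^n)_j-\mathcal M(\tilde\psi^n)_j+Ck\kappa E+Ckh^{N+1}.$$

Here and below, unmarked quantities are evaluated at $(x_j,t_n)$. Monotonicity applies because the slopes of $E$ tend to zero. Taylor expansion gives

$$\mathcal M(\tilde\psi^n+E^n)_j-\mathcal M(\tilde\psi^n)_j=E-kf'(\psi_x)\Pi_x+o(1)\,k\Pi/\delta,$$

$$E_j^{n+1}=E-kf'(\psi_x)\Pi_x+(\varepsilon_0+o(1))\,k\Pi/\delta+kh^N.$$

Since $\kappa\to0$, the two positive terms in the last line absorb all the error terms. Hence $v_j^{n+1}-\tilde\psi_j^{n+1}\le E_j^{n+1}$. The lower bound follows in the same way with $-E$.

At $t=T$ we have $X=x$. At the points in the statement, $\Pi\le2A\sqrt h\,e^{-H/(4\delta)}$, which is $O(h^N)$ by (11). □

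*Proof of Theorem 4.4.* Fix $N\ge2$, to be chosen in Step 3. At time $T$, the functions $\tilde\psi$ of two neighboring intervals cross transversally. By the implicit function theorem, they do so at a point $\tilde a(\theta)=a(\theta)+O_\infty(h^m)$. Joining them at these points gives a continuous, piecewise smooth function $w(x,\theta)$ on $I$. With $\tilde J(\theta):=\int G(x,w_x)\,dx$, we have

$$\|\tilde J-J(u_\theta)\|_{C^2}\le Ch^m.\tag{27}$$

Norms refer to the ball $|\theta|\le\theta_0$. We write $\mathcal Q(w)$ for the quadrature applied to the nodal values of $w$. Nodes outside $I$ or near its endpoints play no role, since $G$ vanishes there.

*Step 1: accuracy of the quadrature.* We claim that

$$\|\mathcal Q(w)-\tilde J\|_{C^2}\le CH^{r-1}\le Ch^m.\tag{28}$$

Fix $\theta_*$ and work near it. Condition (19) holds at each kink. Away from the kinks $D_l=O(H)$, so $\chi_l=0$. Thus $\mathcal Q(w)$ consists of one group (20) for each kink, and of terms $Q_l$ that interpolate a single smooth branch. Each of the latter has error $O(H^{r+1})$ in $C^2$, and there are $O(1/H)$ of them.

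Consider one group. If the kink is within $H/4$ of a node $\xi_l$, then $\chi_l\equiv1$ near $\theta_*$. Otherwise the nodal values are smooth in $\theta$, and $D_i$ and $D_{i+1}$ are bounded below. In both cases $\partial_\theta^\alpha\chi_l=O(H^{-|\alpha|})$. In each $\Sigma_l$ that occurs, the polynomials $P^\pm$ interpolate the left and right branches $w^\pm$.

Introduce $\hat\theta=(\theta-\theta_*)/H$ and $\hat x=(x-\tilde a(\theta))/H$, and let $\sigma$ be the jump of $w_x$ at $\theta_*$. On bounded sets, and with all derivatives in $(\hat x,\hat\theta)$,

$$\frac{P^\pm-w^\pm}H=O(H^r),\qquad\frac{w^--w^+}H=(\sigma+O(H))\,\hat x,\qquad\sigma_l=\sigma+O(H).$$

The iteration defining $s_l$ therefore has the form $\hat x\mapsto O(H)\hat x+O(H^r)$. Its starting point is bounded in $C^2(\hat\theta)$. After $r$ steps, $s_l-\tilde a=O(H^{r+1})$ in $C^2(\hat\theta)$.

It follows that $\Sigma_l$ differs from the exact integral over $[\xi_{i-r},\xi_{i+2}]$ by $O(H^{r+1})$ in $C^2(\hat\theta)$. The weights sum to one, and each derivative in $\theta$ costs a factor $H^{-1}$. This proves (28).

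*Step 2: the shock layer is not seen.* Put $g(\theta):=J_h(u_\theta)-\mathcal Q(w)$. At nodes at distance at least $H/4$ from the shocks, Lemma 4.6 gives $|V_l-w(\xi_l)|\le Ch^N$. At the remaining nodes, Lemma 4.1 gives $|V_l-w(\xi_l)|\le C\sqrt h=o(H)$.

Along the segment joining these two sets of nodal values, (19) holds at every shock $a\in[\xi_i,\xi_{i+1})$. Apart from the indices $i-1,\dots,i+2$ of each shock, we have $D_l=O(H)$ and hence $\chi_l=0$. By Lemma 3.1(b), the derivative of $\mathcal Q$ with respect to the value at a node within $H/4$ of a shock vanishes along the segment. The other $O(1/H)$ partial derivatives are bounded, by (18). Therefore

$$\|g\|_{C^0}\le Ch^{N-1}.$$

*Step 3: differentiating the estimate.* For $|\alpha|\ge1$,

$$\partial_\theta^\alpha v^{n+1}=\mathcal S'(v^n)\,\partial_\theta^\alpha v^n-k\sum F^{(l)}(y^n)\big[\partial_\theta^{\alpha_1}y^n,\dots,\partial_\theta^{\alpha_l}y^n\big],$$

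where the sum is finite, $l\ge2$, $|\alpha_i|\ge1$ and $\alpha_1+\dots+\alpha_l=\alpha$. The multilinear maps $F^{(l)}$ are uniformly bounded on $\ell^\infty$. By (22), so are the products of the matrices $\mathcal S'(v^n)$. Induction on $|\alpha|$ gives

$$\|\partial_\theta^\alpha v^n\|_\infty\le Ch^{2-2|\alpha|}.$$

By Lemma 3.1(a), $\|J_h(u_\theta)\|_{C^3}$ is thus bounded by a power of $1/h$. The same holds for $\mathcal Q(w)$. Indeed, locally in $\theta$, the value at a node within $H/4$ of a kink may be frozen, and the other nodal values have bounded derivatives.

Hence $\|g\|_{C^3}\le Ch^{-c}$, with an exponent $c$ that does not depend on $N$. For $N$ large enough, interpolation gives

$$\|g\|_{C^2}\le C\|g\|_{C^0}^{1/3}\|g\|_{C^3}^{2/3}\le Ch^{m+1}.\tag{29}$$

Together, (27), (28) and (29) prove (25).

*Step 4: the funnel.* Let $I_0$ be a compact interval in the funnel of $a$ whose interior contains the given compact set. The funnel contains no point of $Z$, so we may shrink $\mathcal N$ until it misses $I_0$.

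First take the direction $\varphi=\mathbf 1_{I_0}/|I_0|$. It adds $\theta$ to all branches of $v(\cdot,T)$ to the right of $a$ and leaves the others unchanged. Only the shock $a$ moves, with velocity $1/(y_--y_+)$. So $\partial_\theta J(u_\theta)=\bar p(a)$ at $\theta=0$, and (25) gives

$$\int p^0\varphi\,dx=\bar p(a)+O(h^m).$$

Next take the direction $\mathbf 1_{(x_{j-1},x_j)}-h\varphi$, for a cell contained in $I_0$. Its primitive vanishes on $\mathcal N$, so $w$ does not depend on $\theta$. The constants in Lemma 2.3 and in Steps 1–3 depend on a direction only through bounds for its size and support, and through its primitive on $\mathcal N$. They are therefore uniform in $j$ and $h$. By (29),

$$h\Big(p_j^0-\int p^0\varphi\,dx\Big)=g'(0)=O(h^{m+1}).$$

This proves (26). □

**Corollary 4.7.** *Let $u$ be regular, let $u_\theta$ be as in (6), and let $\mathcal R\in C^2(\mathbb R^d)$. Suppose that $\theta=0$ is a stationary point of $J(u_\theta)+\mathcal R(\theta)$ with positive definite Hessian. Then, in a ball independent of $h$, the function $J_h(u_\theta)+\mathcal R(\theta)$ has exactly one stationary point $\theta_h$. It is the minimizer in that ball, and $|\theta_h|\le Ch^m$.*

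*Proof.* By (25), the discrete function is uniformly strongly convex on a fixed ball, and its gradient at $0$ is $O(h^m)$. □

**Remark 4.8.** For $m=3$, the flux $\hat g$ may come from the three-stage TVD-RK method, and the gradient then has order three. Theorem 4.6 of the preprint [HHU17] asserts a reduction to order two for the adjoint of this method. The discrepancy comes from an algebraic slip in its proof. By relation (45) there, the quantity called $A$ equals

$$\tfrac12-\tfrac12\beta_{10}+\tfrac16(3\beta_{10}-2)=\tfrac16,$$

which is the value required for order three.

### 4.3 Giles' test case

Take $f(y)=y^2/2$, $u=-\operatorname{sign}x$, $T=\frac12$ and $G=y^5-y$, cut off smoothly for large $|x|$. The minimizers in (2) are $x-T$ for $x\le0$ and $x+T$ for $x\ge0$. So $u$ is regular for any $M>1$, and $\bar p(0)=0$.

In the funnel $(-\frac12,\frac12)$, the Engquist–Osher adjoint computed in [HHU17, Section 5.1] tends to $0.25$. For the present discretization, Theorem 4.4 gives $|p^0|\le Ch^m$ on compact subsets of the funnel.

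## 5 Conclusion

For a convex scalar conservation law, shocks do not limit the order of the discretize-then-optimize approach. The exact adjoint of (10) and (14) is stable and converges for all controls of bounded variation. At regular controls, the objective and its first two derivatives along the families (6) have the order of the underlying flux, and so do nondegenerate local minimizers. The TVD property alone gives no such control, as the limiter example shows.

The results are asymptotic, and we have not tested them numerically. Outside the funnels, the order $m$ is proved for directional derivatives, not pointwise for the adjoint. Discontinuous targets are not covered. We leave open whether a fixed stencil can achieve the same conclusions, since Remark 3.4 rules out only a one-step bound $1+Ck$ in the maximum norm.

## A Proofs of Proposition 2.2 and Lemma 2.3

*Proof of Proposition 2.2.* Put $q=(f'(u))'$. The derivative of the function minimized in (2) at time $T$ has the sign of $z+Tf'(u(z))-x$. At a minimizer, therefore, $1+Tq(z)\ge0$. If equality holds, then $q'(z)=0$, since otherwise this derivative would have the same sign on both sides of $z$. In that case $-1/T$ is a critical value of $q$. By Sard's theorem, this excludes a null set of times.

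Next we show that only countably many points $(x,t)$ have three minimizers $z_1<z_2<z_3$. To each such point assign rationals $q_1\in(z_1,z_2)$ and $q_2\in(z_2,z_3)$. Suppose that $(x,t)$ and $(x',t')$, with $t\le t'$, receive the same pair. The middle segment of $(x',t')$ starts strictly between $z_1$ and $z_3$, so it meets an outer segment of $(x,t)$. The meeting point has two minimizers and is thus interior to neither segment. Hence $(x,t)=(x',t')$. □

*Proof of Lemma 2.3.* By Definition 2.1, the minimizers at time $T$ are nondegenerate. The set of minimizers is upper semicontinuous in $(x,t)$ and under uniformly small changes of $U$. By the implicit function theorem, near any $(x,t,\theta)=(a,T,0)$ with $a\in I$, the function $v$ is either one smooth solution or the minimum of two with different slopes. Compactness gives the assertions about the shocks. We shrink $I$ so that its endpoints are not shocks.

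At $\theta=0$, the minimizers of the points of $(a_-,a_+)$ fill an interval with closure $[z_1,z_2]\subset Z$. Choose a smooth function $\zeta$ with $0\le\zeta'\le1$ that is the identity near $[z_1,z_2]$, is constant near $\pm\infty$, and takes values in a small neighborhood of $[z_1,z_2]$. For small $\theta$ and some $T'>T$,

$$1+t\big(f'(u_\theta\circ\zeta)\big)'\ge c>0\qquad\text{on }\mathbb R\times[0,T'].$$

The method of characteristics gives a global smooth solution $\psi$ with $\psi_x(\cdot,0)=u_\theta\circ\zeta$ and $\psi(\cdot,0)=U_\theta$ near $[z_1,z_2]$. We have $v=\psi$ wherever a minimizer lies close enough to $[z_1,z_2]$.

Consider the compact set $\{0\le t\le T,\ a_-\le X\le a_+\}$ at $\theta=0$. Apart from shocks at the corners $(a_\pm,T)$, each of its points has a unique minimizer, which lies in $[z_1,z_2]$. So $v=\psi$ near each of these points for small $\theta$. At $t=0$ this follows from the finite speed of propagation.

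Near a shock corner $(a_+,T)$ we have $v=\min(\psi,\psi^+)$, with $\psi^+_x<\psi_x$. Strict convexity gives

$$\big(\partial_t+f'(\psi_x)\partial_x\big)(\psi^+-\psi)=f(\psi_x)-f(\psi_x^+)+f'(\psi_x)(\psi_x^+-\psi_x)\le-c.$$

At $t=T$, the difference $\psi^+-\psi$ decreases in $x$ and vanishes at $a_+(\theta)$. Hence

$$\psi^+-\psi\ge c(T-t)-C\big(X-a_+(\theta)\big)_+.$$

This is nonnegative in $\Omega$ if $\varepsilon_0\le c/C$. The other corner is treated in the same way. By compactness, these neighborhoods cover $\Omega$ when $\varepsilon_0$ and $\theta_0$ are small. □

## B Proof of Theorem 3.5

*Step 1: a ratio with negative viscosity.* Let $b(\varrho):=\Lambda(\varrho)+(1-\varrho)\Lambda'(\varrho)$. The function $q(\varrho):=(\Lambda(\varrho)-1)/(\varrho-1)$ satisfies

$$q'=\frac{1-b}{(\varrho-1)^2},\qquad q(0+)=1,\qquad q(\infty)=0.$$

Suppose $b\le1$ almost everywhere. Then $q\ge1$ on $(0,1)$ and $q\le0$ on $(1,\infty)$. This says $\Lambda\le\min(1,\varrho)$, contrary to the hypothesis. We may therefore fix $\varrho\ne1$ such that $\Lambda$ is $C^1$ near $\varrho$ and $b:=b(\varrho)>1$.

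*Step 2: a solution that keeps this ratio.* The numerical domain of dependence of $I$ is bounded independently of $h$. Choose $\varphi_h\in C_c^\infty$ equal to $\varrho^{x/h}$ on that domain. Put $\beta=\frac12\Lambda(\varrho)(1-1/\varrho)$, so that $|\beta|<1$.

To first order in $\varepsilon$, an Euler step multiplies the perturbation $\varepsilon\varrho^j$ by

$$1-\gamma_+(1+\beta)(1-1/\varrho)-\gamma_-(1-\beta)(1-\varrho)\ >\ 1-2(\gamma_++\gamma_-)\ \ge\ 0.$$

The RK stages are convex combinations of earlier stages and such steps. For fixed $h$ and $\varepsilon\to0$, every stage thus has the form $\bar y+\varepsilon(C\varrho^j+o(1))$ on the domain of dependence, with some $C>0$. All relevant ratios of differences tend to $\varrho$, so the objective is differentiable for small $\varepsilon$.

The derivative of the slope $d_j$ tends to

$$w\mapsto\big(\Lambda(\varrho)-\varrho\Lambda'(\varrho)\big)(\Delta w)_j+\Lambda'(\varrho)(\Delta w)_{j+1}.$$

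Its symbol is $S(\vartheta)=ib\vartheta+O(\vartheta^2)$. The Jacobian of each Euler step therefore tends to the convolution with symbol $1+\zeta(\vartheta)$, where

$$\begin{aligned}\zeta(\vartheta)&=-(1-e^{-i\vartheta})\Big(\gamma_+\big(1+\tfrac12S\big)-\gamma_-e^{i\vartheta}\big(1-\tfrac12S\big)\Big)\\&=-i(\gamma_+-\gamma_-)\vartheta+\tfrac12(\gamma_++\gamma_-)(b-1)\vartheta^2+O(\vartheta^3).\end{aligned}$$

The stability polynomial $\mathcal P(\zeta)$ is either $1+\zeta$ or $e^\zeta+O(\zeta^3)$. Since $b>1$, there is an arc $\mathcal A$ of small positive frequencies on which $|\mathcal P(\zeta)|^{n_T}\ge e^{3c/h}$. Both $\mathcal A$ and $c>0$ are independent of $h$.

*Step 3: the end data excite these frequencies.* As $\varepsilon\to0$, the end data tend to $g(x_j)$, where $g=G_y(\cdot,\bar y)$. Let $x_*=\max\operatorname{supp}g$ and $j_*=\lfloor x_*/h\rfloor$, and define the polynomial

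$$g_h(w):=h\sum_jg(x_j)\,w^{j_*-j}.$$

It is bounded on the unit disc by a constant $C_0\ge1$. For fixed $\tau>0$,

$$g_h(e^{-h\tau})\to\int g(x)e^{-\tau(x_*-x)}\,dx\qquad(h\to0).$$

We use the theorem on bounded moments: a continuous function $\phi$ on $[0,\eta]$ vanishes if $\int_0^\eta e^{ns}\phi(s)\,ds$ is bounded for $n\in\mathbb N$ [Yos80, Section VI.5]. The function $g$ does not vanish identically on any interval $[x_*-\eta,x_*]$. So for each $\eta>0$, the limit above is not $O(e^{-\eta\tau})$ as $\tau\to\infty$. We can therefore fix $\tau$ with $|g_h(e^{-h\tau})|\ge C_0e^{-\eta\tau}$ for all small $h$.

The function $\log|g_h/C_0|$ is subharmonic and nonpositive. The Poisson kernel at $e^{-h\tau}$ is at least $h\tau/4$ for small $h$. Hence

$$-\eta\tau\le\frac{|\mathcal A|}{2\pi}\,\frac{h\tau}4\,\max_{\vartheta\in\mathcal A}\log\big|g_h(e^{i\vartheta})/C_0\big|.$$

For $\eta$ small enough, this gives $\max_{\vartheta\in\mathcal A}|g_h(e^{i\vartheta})|\ge e^{-c/h}$.

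The limit of $p^0$ as $\varepsilon\to0$ has a discrete Fourier transform of modulus $|\mathcal P(\zeta(\vartheta))|^{n_T}|g_h(e^{i\vartheta})|$. Its $L^1$ norm is therefore at least $e^{2c/h}$. For small $\varepsilon$ we conclude that $\|p^0\|_{L^1}\ge e^{c/h}$. □

## References

[BJ98] F. Bouchut and F. James. One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.*, 32:891–933, 1998.

[CL84] M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 43:1–19, 1984.

[DKL16] B. Després, S. Kokh, and F. Lagoutière. Sharpening methods for finite volume schemes. arXiv:1608.02719, 2016.

[ES98] B. Engquist and B. Sjögreen. The convergence rate of finite difference schemes in the presence of shocks. *SIAM J. Numer. Anal.*, 35:2464–2485, 1998.

[Eva10] L. C. Evans. *Partial Differential Equations*. American Mathematical Society, second edition, 2010.

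[FL21] D. Frenzel and J. Lang. A third-order weighted essentially non-oscillatory scheme in optimal control problems governed by nonlinear hyperbolic conservation laws. *Comput. Optim. Appl.*, 80:301–320, 2021.

[FLSS22] A. Fikl, V. Le Chenadec, T. Sayadi, and P. J. Schmid. A comprehensive study of adjoint-based optimization of non-linear systems with application to Burgers' equation. arXiv:2209.03270, 2022.

[Gil03] M. Giles. Discrete adjoint approximations with shocks. In *Hyperbolic Problems: Theory, Numerics, Applications*, pages 185–194. Springer, 2003.

[God59] S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.*, 47:271–306, 1959.

[GU10] M. Giles and S. Ulbrich. Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2. *SIAM J. Numer. Anal.*, 48:882–904 and 905–921, 2010.

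[Har89] A. Harten. ENO schemes with subcell resolution. *J. Comput. Phys.*, 83:148–184, 1989.

[HHU17] S. Hajian, M. Hintermüller, and S. Ulbrich. Total variation diminishing schemes in optimal control of scalar conservation laws. WIAS Preprint 2383, 2017.

[Lax57] P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.*, 10:537–566, 1957.

[Sch73] D. G. Schaeffer. A regularity theorem for conservation laws. *Adv. Math.*, 11:368–386, 1973.

[Sch26] F. Schäfer. Information geometric regularization for computing sensitivities of flows with shocks. arXiv:2608.09759, 2026.

[SO88] C.-W. Shu and S. Osher. Efficient implementation of essentially non-oscillatory shock-capturing schemes. *J. Comput. Phys.*, 77:439–471, 1988.

[Sog15] K. Soga. Stochastic and variational approach to the Lax–Friedrichs scheme. *Math. Comp.*, 84:629–651, 2015.

[SSUM19] P. Schäfer Aguilar, J. M. Schmitt, S. Ulbrich, and M. Moos. On the numerical discretization of optimal control problems for conservation laws. *Control Cybernet.*, 48(2), 2019.

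[Str64] G. Strang. Accurate partial difference methods II. Non-linear problems. *Numer. Math.*, 6:37–46, 1964.

[Swe84] P. K. Sweby. High resolution schemes using flux limiters for hyperbolic conservation laws. *SIAM J. Numer. Anal.*, 21:995–1011, 1984.

[Tad93] E. Tadmor. Total variation and error estimates for spectral viscosity approximations. *Math. Comp.*, 60:245–256, 1993.

[TT99] E. Tadmor and T. Tang. Pointwise error estimates for scalar conservation laws with piecewise smooth solutions. *SIAM J. Numer. Anal.*, 36:1739–1758, 1999.

[Ulb02] S. Ulbrich. A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. *SIAM J. Control Optim.*, 41:740–797, 2002.

[Ulb03] S. Ulbrich. Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws. *Systems Control Lett.*, 48:313–328, 2003.

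[Yos80] K. Yosida. *Functional Analysis*. Springer, sixth edition, 1980.
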